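\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=3cm]{geometry}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\rd}{\mathrm{d}}
\newcommand{\rD}{\mathrm{D}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\supp}{supp}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\title{Optimal adaptive control with an unknown gain:\\
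exact solution for on--off priors and obstructions for other priors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study finite-horizon Bayesian adaptive control in strong formulation, where an unconstrained control with quadratic cost is multiplied by an unobserved scalar gain. If the gain is either zero or a known constant, we solve the problem in closed form. This holds in every dimension for smooth nonlinear dynamics and state costs of standard growth, provided that control and noise enter through the same channels. The degenerate HJB equation becomes linear after a Legendre transform, the value function is smooth, and there is a unique optimal control. For the scalar integrator we prove a converse. For every other compactly supported prior and every sufficiently long horizon, there is a linear terminal cost for which no optimal control exists; its slope depends on the gain when the sign of the gain is known. There is also a smooth terminal cost, independent of the gain, for which classical verification fails. In the scalar linear-quadratic problem with an on--off gain, the optimal regret is logarithmic in the initial displacement, while that of certainty equivalence is at least linear.
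\end{abstract}

\section{Introduction}

A controller who does not know the effect of an input can find out only by using it. Feldbaum \cite{Fel} called the resulting problem \emph{dual control}, because each action both steers the system and serves as an experiment; see also \cite{BT}. Its standard example is the integrator with unknown gain, which has long been treated by numerical dynamic programming \cite{AH}.

Cohen, Knochenhauer and Merkel \cite{CKM} developed a continuous-time theory for such problems in strong formulation. For compact control sets they identify the value function as the viscosity solution of a degenerate HJB equation and obtain $\varepsilon$-optimal controls. They note that explicit solutions are known only for the problem of Bene\v{s}, Karatzas and Rishel, which has no optimal control in the strong sense, and that no available result gives enough regularity for a verification argument \cite[Remark 3.7]{CKM}. Their evidence for the benefit of active learning is numerical, and concerns a robot whose motor has unknown efficacy.

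In this paper we find a class of dual control problems that can be solved completely. For the integrator, we then determine all compactly supported priors for which optimal controls always exist, and all those for which verification always applies.

\subsection{Problem description}

The state and the cost are
\begin{align}
 \rd Y_t&=f(Y_t)\rd t+\sigma(Y_t)\bigl(\lambda u_t\rd t+\rd W_t\bigr),\qquad Y_0=y,\label{eq:state}\\
 \cJ(u)&=\E\Bigl[\int_0^T\Bigl(\tfrac12|u_t|^2+k(Y_t,\lambda)\Bigr)\rd t+g(Y_T,\lambda)\Bigr].\label{eq:cost}
\end{align}
The gain $\lambda$ is a bounded scalar random variable with prior $\mu$. The data are smooth, controls are unconstrained, and only $Y$ is observed. We call $\mu$ an \emph{on--off prior} if it is concentrated on $\{0,\ell\}$ for some $\ell$. In that case the controller does not know whether the actuator works at all.

Our first result, Theorem~\ref{th:exact}, solves the problem for these priors. Take $\ell=1$, let $\mathrm{W}_0$ be the Lambert function, and let $\xi^{t,y}$ be the state cost, evaluated at $\lambda=1$, of the \emph{uncontrolled} system started at $(t,y)$. Put
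\[
 h(t,y,\theta)=\E\Bigl[\frac{1}{\mathrm{W}_0\bigl(\exp(1-\theta+\xi^{t,y})\bigr)}\Bigr]
\]
and choose $\theta^*$ so that $h(0,y,\theta^*)$ equals the prior odds of $\{\lambda=1\}$. Then the unique optimal control is
\[
 u_t^*=\sigma(Y_t)^\intercal\,\rD_y\log h\Bigl(t,Y_t,\theta^*-\int_0^tk(Y_s,1)\rd s\Bigr).
\]
The value function is equally explicit and is a smooth solution of the HJB equation. The reason is that the expected control energy is a weighted sum of two relative entropies, taken in opposite directions. The problem is therefore strictly convex in the terminal posterior odds.

Our second result, Theorem~\ref{th:class}, is a converse for the integrator $\rd Y_t=\lambda u_t\rd t+\rd W_t$. \emph{Optimal controls exist for all horizons, initial states and regular terminal costs $g(y,\lambda)$ if and only if the prior is on--off.} Likewise, \emph{classical verification applies for all horizons and regular terminal costs $g(y)$ if and only if the prior is on--off.} In particular, knowing the sign of the gain is not enough, and both properties fail for the uniform prior on $[0,1]$ used in \cite{CKM}. With two possible nonzero gains, the cost can be chosen so that they call for pushes in opposite directions. The control must then change sign as evidence accumulates. Passing through zero would halt learning, and passing through infinity requires randomness that the observations do not contain.

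Finally, we consider the robot of \cite{CKM} with a motor that is either working or broken. We compute the optimal regret up to $o(1)$ as the initial displacement $y$ grows. It is of order $\log y$, while the regret of certainty equivalence is at least of order $y$.

The converse has two limitations. For priors of known sign, our nonexistence example uses a cost depending on $\lambda$; for costs independent of $\lambda$ we prove only that verification fails. Moreover, the examples have linear or concave costs, so they do not decide whether the quadratic problem with uniform prior has an optimal control.

\subsection{Related literature}

The closest exact solutions are those of Bene\v{s}, Karatzas and Rishel \cite{BKR} and Karatzas and Ocone \cite{KO92,KO93}. There the sign of the gain is unknown, $|u|\le1$, and control is free. The optimal wide-sense law has $|u|=1$, so information arrives at a constant rate, and it is a certainty equivalence law. These authors also discovered that strict-sense optimal controls can fail to exist. Sternby \cite{Ste} solved a dual control problem for a particular finite Markov chain, and Rantzer \cite{Ran25,Ran26} gives explicit minimax dual controllers for linear systems in discrete time. The explicit Bayesian solution in \cite{FGRW} concerns an additive unknown drift, for which the control does not influence learning. For an unknown coefficient of the state, Carruth, Eggl, Fefferman and Rowley \cite{CEFR} construct optimal strategies under the assumption that the HJB equation can be solved. Jia \cite{Jia} finds thresholds for the onset of learning in a minimax version of the linear-cost problem of Section~\ref{sec:nonexist}. We know of no earlier closed-form solution of a Bayesian dual control problem for a class of nonlinear diffusions with general state costs.

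Our solution draws on three established ideas. For a known gain, the relation between control energy and entropy underlies the logarithmic transformation and path integral control \cite{Fle,Foe,BD,Kap}. Choosing a terminal density first and then replicating it is the martingale method of portfolio choice \cite{KLS,CH}. In the economics of information, Morris and Strack \cite{MS} express the cost of sequential sampling between two hypotheses through the terminal posterior; see also \cite{PST}. The observation used here is that for an on--off gain one density describes both the law of the controlled state and the information acquired.

That experimentation can make an optimal policy jump across an uninformative action is known from Keller and Rady \cite{KR}. Obstructions to strong solvability modeled on Tanaka's equation appear in \cite{Bar,BKR}, and Cox and Robinson \cite{CR} give further control problems leading to equations without strong solution. Perturbations can remove such obstructions \cite{Pro}. Our Proposition~\ref{prop:tanaka} allows an arbitrary continuous semimartingale coefficient and assumes no symmetry, Markov property or uniqueness in law. It can thus be applied to a hypothetical optimizer about which we know only a first-order condition. One step of its proof adapts the smoothing argument of Yamada and Watanabe \cite{YW}.

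Section~\ref{sec:problem} sets up the problem and Section~\ref{sec:exact} solves it for on--off priors. Section~\ref{sec:tanaka} proves the obstruction used for the classification in Section~\ref{sec:class}. Section~\ref{sec:robot} treats the robot.

\subsection*{Notation}

Subscripts on functions denote partial derivatives, and $\rD_y$ is the gradient in $y$. Filtrations are completed, and controls that agree $\rd t\otimes\rd\P$-a.e.\ are identified. The constant $C$ may change from line to line.

\section{The control problem}\label{sec:problem}

Let $W$ be an $n$-dimensional Brownian motion on $[0,\infty)$, independent of the bounded real random variable $\lambda\sim\mu$. Write $\cF^{\lambda,W}$ for the filtration they generate.

\begin{assumption}\label{as:coeff}
The maps $f:\R^d\to\R^d$ and $\sigma:\R^d\to\R^{d\times n}$ are smooth, and each of their derivatives of order at least one is bounded. The matrix $\sigma$ is bounded and has rank $n$ everywhere.
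\end{assumption}

\begin{assumption}\label{as:cost}
The functions $k,g:\R^d\times\supp\mu\to\R$ are continuous, and smooth in $y$. Uniformly in the second variable, they and all their $y$-derivatives have polynomial growth, and $k,g\ge-C(1+|y|)$.
\end{assumption}

Since $n<d$ is allowed, the state may be degenerate and may contain time as a coordinate. For an $\R^n$-valued, $\cF^{\lambda,W}$-progressive $u$ with $\E\int_0^T|u_t|^2\rd t<\infty$, equation \eqref{eq:state} has a unique strong solution, and $\cJ(u)\in(-\infty,\infty]$. Let $\cY=\cY^u$ be the filtration of this solution. By the rank condition, it is also generated by
\[
 B_t^u:=\lambda\int_0^tu_s\rd s+W_t.
\]
We use the strong formulation of \cite{CKM}, with square integrability in place of a compact control set.

\begin{definition}
A process $u$ as above is \emph{admissible}, written $u\in\cA$, if it is also $\cY^u$-progressive. It is \emph{optimal} if it minimizes $\cJ$ over $\cA$.
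\end{definition}

An admissible control is thus a nonanticipative functional of $(\lambda,W)$, and also a nonanticipative functional of $B^u$.

\subsection{The integrator}\label{sec:integrator}

By \emph{the integrator} we mean the case $d=n=1$, $f=0$, $\sigma=1$, $k=0$. We recall its filter in the notation of \cite{CKM}. For bounded measurable $a$, let
\[
 F[a](\upsilon,\gamma):=\int a(\ell)e^{\ell\upsilon-\ell^2\gamma/2}\mu(\rd\ell),\qquad F:=F[1],\qquad G:=F_\upsilon/F.
\]
For $u\in\cA$ put $\Upsilon_t:=\int_0^tu_s\rd Y_s$, $\Gamma_t:=\int_0^tu_s^2\rd s$, and $\tau_N:=\inf\{t:|\Upsilon_t|+\Gamma_t\ge N\}\wedge T$. Define $\Q^N\sim\P$ by
\[
 \frac{\rd\P}{\rd\Q^N}=\exp\bigl(\lambda\Upsilon_{\tau_N}-\tfrac12\lambda^2\Gamma_{\tau_N}\bigr).
\]
By Girsanov's theorem, $B^N:=W+\lambda\int_0^{\cdot\wedge\tau_N}u_s\rd s$ is a $\Q^N$-Brownian motion independent of $\lambda$. It equals $Y-y$ up to $\tau_N$, which is therefore a stopping time of its natural filtration. Almost surely $\tau_N=T$ for large $N$. Bayes' formula gives
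\[
 \E[a(\lambda)\mid\cY_t]=\frac{F[a]}{F}(\Upsilon_t,\Gamma_t).
\]
It also shows that, for any $(\cY,\P)$-martingale $H$, the process $F(\Upsilon,\Gamma)H$ stopped at $\tau_N$ is a $\Q^N$-martingale in the natural filtration of $B^N$. In particular, $H$ has a continuous version.

The innovation $Y-y-\int G(\Upsilon,\Gamma)u\,\rd t$ is a $(\cY,\P)$-Brownian motion. Hence the extended state $Z:=(Y,\Upsilon,\Gamma)$ has generator
\[
 \cL^u=Gu(\partial_y+u\partial_\upsilon)+u^2\partial_\gamma+\tfrac12\bigl(\partial_{yy}+2u\partial_{y\upsilon}+u^2\partial_{\upsilon\upsilon}\bigr).
\]
For a cost $g=g(y)$, the HJB equation on $[0,T]\times\R^2\times[0,\infty)$ is
\begin{equation}\label{eq:HJB}
 V_t+\inf_{u\in\R}\bigl\{\cL^uV+\tfrac12u^2\bigr\}=0,\qquad V(T,\cdot)=g.
\end{equation}

\begin{definition}\label{def:verif}
\emph{Classical verification applies} to $(T,g)$ if the following two conditions hold.
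\begin{itemize}
\item[1)] Equation \eqref{eq:HJB} has a continuous solution $V$, of class $C^{1,2}$ for $t<T$, with $|V|\le C(1+|y|)$.
\item[2)] For every initial position $y$, some admissible control with continuous paths on $[0,T)$ attains the infimum in \eqref{eq:HJB} along its own trajectory.
\end{itemize}
\end{definition}

In this case It\^o's formula and the growth bound show that $V(t,Z_t)+\frac12\int_0^tu_s^2\rd s$ is a submartingale on $[0,T]$ for every $u\in\cA$. It is a martingale for the control in 2). That control is therefore optimal, with cost $V(0,y,0,0)$.

\section{Exact solution for on--off priors}\label{sec:exact}

We work with the general system \eqref{eq:state}. A prior on $\{0,\ell\}$ with $\ell\neq0$ is reduced to one on $\{0,1\}$ by taking $\ell u$ as the control and multiplying the cost by $\ell^2$. Thus let
\[
 \mu=q\delta_0+p\delta_1,\qquad p,q>0,\qquad x:=p/q,
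\]
and write $k^i:=k(\cdot,i)$ and $g^i:=g(\cdot,i)$. Let $\bar Y^{t,y}$ be the uncontrolled state started at $(t,y)$, let $\cL$ be its generator, and set
\[
 \xi^{t,y}:=\int_t^Tk^1(\bar Y_s^{t,y})\rd s+g^1(\bar Y_T^{t,y}),\qquad
 V^0(t,y):=\E\Bigl[\int_t^Tk^0(\bar Y_s^{t,y})\rd s+g^0(\bar Y_T^{t,y})\Bigr].
\]
We regard $\xi:=\xi^{0,y}$ as a functional of the driving path.

\subsection{Transformation to a static problem}

Define $\phi(z):=(z-1)\log z$ for $z>0$.

\begin{proposition}\label{prop:static}
For $u\in\cA$, let $\P^i$ be the law of $B^u$ on $[0,T]$ given $\lambda=i$. Then $\P^0$ is Wiener measure and $\P^1\sim\P^0$. The terminal posterior odds $X_T:=x\,\rd\P^1/\rd\P^0$ satisfy $\E^0X_T=x$, and
\begin{equation}\label{eq:static}
 (1+x)\cJ(u)=V^0(0,y)-\phi(x)+\E^0\bigl[X_T\,\xi+\phi(X_T)\bigr].
\end{equation}
\end{proposition}

\begin{proof}
Regard $u$ as a functional of the canonical path $B$. Its energy has finite mean under both laws, because $p,q>0$. The Girsanov theorem for diffusion-type processes \cite[Theorem 7.7]{LS} states that almost sure finiteness of the energy under both laws implies their equivalence, with density
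\[
 D=\exp\Bigl(\int_0^Tu_t^\intercal\rd B_t-\frac12\int_0^T|u_t|^2\rd t\Bigr).
\]
Since $B$ is a $\P^0$-Brownian motion and $B-\int u\,\rd t$ is a $\P^1$-Brownian motion,
\begin{equation}\label{eq:entropy}
 \frac12\E^0\int_0^T|u_t|^2\rd t=-\E^0[\log D],\qquad
 \frac12\E^1\int_0^T|u_t|^2\rd t=\E^0[D\log D].
\end{equation}
The expected control cost is therefore
\[
 \E^0[(pD-q)\log D]=q\,\E^0[(X_T-1)(\log X_T-\log x)]=q\bigl(\E^0[\phi(X_T)]-\phi(x)\bigr).
\]
The state is the same functional of $B$ under both laws. Hence the expected state cost is $qV^0(0,y)+p\E^1[\xi]=q(V^0(0,y)+\E^0[X_T\xi])$. Finally, $q=1/(1+x)$.
\end{proof}

We have $\phi'(z)=\log z+1-1/z$ and $\phi''(z)=(1+z)/z^2$. The inverse $\psi:\R\to(0,\infty)$ of $\phi'$ and the convex conjugate $\phi^*$ are given by
\begin{equation}\label{eq:psi}
 \psi(r)=\frac1{\mathrm{W}_0(e^{1-r})},\qquad \phi^*=\psi+\log\psi-1,\qquad(\phi^*)'=\psi,\qquad\psi'=\frac{\psi^2}{1+\psi}.
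\end{equation}
By induction, each $\psi^{(j)}/\psi$ is a polynomial in $\psi/(1+\psi)$. Together with $\phi'(\psi(r))=r$, this gives
\begin{equation}\label{eq:bounds}
 \frac1{1+|r|}\le\psi(r)\le1+e^r,\qquad|\psi^{(j)}|\le C_j\psi.
\end{equation}

\begin{lemma}\label{lem:linear}
The functions
\[
 w(t,y,\theta):=\E[\phi^*(\theta-\xi^{t,y})],\qquad h(t,y,\theta):=w_\theta(t,y,\theta)=\E[\psi(\theta-\xi^{t,y})]
\]
are smooth on $[0,T]\times\R^d\times\R$, and
\begin{equation}\label{eq:linear}
 w_t+\cL w-k^1w_\theta=0,\qquad w(T,y,\theta)=\phi^*(\theta-g^1(y)).
\end{equation}
Moreover $h_\theta>0$, and $h(t,y,\cdot)$ maps $\R$ onto $(0,\infty)$. Its inverse $\vartheta(t,y,\cdot)$ is smooth in all variables.
\end{lemma}

\begin{proof}
Under Assumption~\ref{as:coeff}, the flow $\bar Y^{t,y}$ is smooth in $y$. Its derivatives are continuous in $(t,y)$ and have locally bounded moments of all orders \cite[Section 4.6]{Kun}. The same then holds for $\xi^{t,y}$. As $\sigma$ is bounded, $\sup_s|\bar Y_s^{t,y}|$ has Gaussian tails. By Assumption~\ref{as:cost}, all moments of $e^{-\xi^{t,y}}$ are therefore locally bounded too.

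By \eqref{eq:bounds} we may differentiate under the expectation any number of times in $(y,\theta)$, with jointly continuous results. Equation \eqref{eq:linear} is the backward Kolmogorov equation of the Markov process $(\bar Y,\theta-\int k^1(\bar Y)\rd s)$, and it yields smoothness in $t$. The remaining claims follow from $\psi'>0$, monotone and dominated convergence, and the implicit function theorem.
\end{proof}

In the same way, $V^0$ is smooth and solves $V^0_t+\cL V^0+k^0=0$.

\subsection{The optimal control and the HJB equation}

The posterior odds follow $\rd X_t=X_tu_t^\intercal\rd B_t^u$, and the posterior probability of $\{\lambda=1\}$ is $\pi_t=X_t/(1+X_t)$. With $\pi=x/(1+x)$, the HJB equation for the state $(Y,X)$ is
\begin{multline}\label{eq:HJBodds}
 V_t+\cL V+(1-\pi)k^0+\pi k^1\\
 +\inf_{u\in\R^n}\Bigl\{u^\intercal\sigma^\intercal\rD_y(\pi V+xV_x)+\tfrac12|u|^2\bigl(1+2\pi xV_x+x^2V_{xx}\bigr)\Bigr\}=0,
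\end{multline}
with terminal value $(1-\pi)g^0+\pi g^1$.

\begin{theorem}\label{th:exact}
Let Assumptions~\ref{as:coeff} and~\ref{as:cost} hold, and let $\mu=q\delta_0+p\delta_1$ with $p,q>0$ and $x=p/q$.
\begin{itemize}
\item[1)] There is a unique optimal control in $\cA$, namely
\begin{equation}\label{eq:opt}
 u_t^*=\sigma(Y_t)^\intercal\rD_y\log h(t,Y_t,\Theta_t),\qquad
 \Theta_t:=\vartheta(0,y,x)-\int_0^tk^1(Y_s)\rd s.
\end{equation}
Under this control the posterior odds are $X_t=h(t,Y_t,\Theta_t)$.
\item[2)] The optimal cost is $V(0,y,x)$, where
\begin{equation}\label{eq:value}
 V(t,y,x):=\frac1{1+x}\Bigl(V^0(t,y)-\phi(x)+\max_{\theta\in\R}\bigl\{x\theta-w(t,y,\theta)\bigr\}\Bigr).
\end{equation}
\item[3)] The function $V$ is smooth on $[0,T]\times\R^d\times(0,\infty)$ and solves \eqref{eq:HJBodds}. The infimum there has a unique minimizer, which is smooth and equals $u_t^*$ at $(t,Y_t,X_t)$.
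\end{itemize}
\end{theorem}

\begin{proof}
\emph{Step 1: Lower bound.} Put $\theta^*:=\vartheta(0,y,x)$, the maximizer in \eqref{eq:value} at $t=0$. Fenchel's inequality gives
\[
 X_T\xi+\phi(X_T)\ge\theta^*X_T-\phi^*(\theta^*-\xi).
\]
By \eqref{eq:static}, every $u\in\cA$ satisfies $\cJ(u)\ge V(0,y,x)$. Equality holds if and only if
\begin{equation}\label{eq:target}
 X_T=\psi(\theta^*-\xi)\qquad\P^0\text{-a.s.}
\end{equation}

\emph{Step 2: Existence.} Insert \eqref{eq:opt} into \eqref{eq:state}. The resulting equation for $(Y,\Theta)$ has locally Lipschitz coefficients, so it has a pathwise unique strong solution up to explosion. For $\lambda=0$ there is no explosion. By the Markov property, $X_t:=h(t,Y_t,\Theta_t)$ is then a positive martingale with $X_0=x$ and terminal value \eqref{eq:target}. It\^o's formula gives $\rd X_t=X_t(u_t^*)^\intercal\rd W_t$.

Changing measure with density $X_T/x$ produces a weak solution for $\lambda=1$ on all of $[0,T]$. By pathwise uniqueness and the Yamada--Watanabe theorem, the strong solution for $\lambda=1$ has this law and does not explode.

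Thus $u^*$ is progressive for both $\cF^{\lambda,W}$ and $\cY^{u^*}$. To bound its energy, apply \eqref{eq:entropy} up to localizing stopping times and use Jensen's inequality. With $D=X_T/x$, the two left-hand sides are at most $-\E^0[\log D]$ and $\E^0[D\log D]$. These are finite by \eqref{eq:bounds}. Hence $u^*\in\cA$, and it is optimal by Step~1.

\emph{Step 3: Uniqueness.} Any optimal control satisfies \eqref{eq:target}, and so has the same likelihood ratio process as $u^*$. As a functional of the observed path, it therefore agrees with $u^*$ almost everywhere for $\rd t\otimes\rd\P^0$, and hence for $\rd t\otimes\rd\P^1$. Its state solves the equation of Step~2, and pathwise uniqueness applies.

\emph{Step 4: The HJB equation.} Let $v:=(1+x)V-V^0+\phi=x\vartheta-w(t,y,\vartheta)$. This function is smooth by Lemma~\ref{lem:linear}. After multiplication by $1+x$, equation \eqref{eq:HJBodds} reads
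\begin{equation}\label{eq:v}
 v_t+\cL v+xk^1+\inf_u\bigl\{xu^\intercal\sigma^\intercal\rD_yv_x+\tfrac12x^2|u|^2v_{xx}\bigr\}=0.
\end{equation}
Evaluating $w$ and $h$ at $(t,y,\vartheta)$, we have $v_t=-w_t$, $\rD_yv=-\rD_yw$, and
\[
 v_{xx}=\frac1{h_\theta}>0,\qquad\rD_yv_x=-\frac{\rD_yh}{h_\theta},\qquad
 \rD_{yy}v=-\rD_{yy}w+\frac{\rD_yh\,(\rD_yh)^\intercal}{h_\theta}.
\]
The unique minimizer is $\sigma^\intercal\rD_yh/x$, and the infimum is $-|\sigma^\intercal\rD_yh|^2/(2h_\theta)$. Since $x=w_\theta$, the left side of \eqref{eq:v} equals $-w_t-\cL w+k^1w_\theta=0$. Finally $v(T,y,x)=xg^1(y)+\phi(x)$, which gives the terminal condition.
\end{proof}

\begin{remark}[The dual effect]
By \eqref{eq:psi}, $\psi'(\theta^*-\xi)=X_T\pi_T$. Differentiating $h$ under the expectation gives
\[
 u_t^*=-\sigma(Y_t)^\intercal\,\E\bigl[\pi_T\,\rD_y\xi^{t,Y_t}\bigm|\cY_t,\ \lambda=1\bigr],
\]
where the derivative of the remaining cost is taken with the observed path $B^{u^*}$ held fixed. The weight is the belief that the controller will hold at time $T$ if the actuator works. For the integrator with $g(y)=-y$, certainty equivalence prescribes $u_t=\pi_t$, whereas
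\[
 u_t^*=\pi_t+\frac{\operatorname{Var}(\pi_T\mid\cY_t)}{\pi_t}.
\]
The second term is the exact amount of probing.
\end{remark}

\section{An obstruction of Tanaka type}\label{sec:tanaka}

Consider a martingale with dynamics $\rd\eta=(c/\eta)\rd B$. If $c$ is constant, $|\eta|$ obeys the same equation during positive and negative excursions, so one expects that $B$ cannot reveal their signs. In our application $c$ depends on these signs in an unknown way. We show that the obstruction persists.

\begin{proposition}\label{prop:tanaka}
Let $B$ be a real Brownian motion on $[0,\infty)$ with its natural filtration, and let $\tau\le T$ be a stopping time. In this filtration, let $\eta$ be a bounded continuous martingale and $c$ a continuous semimartingale such that
\[
 \int_0^t\eta_s\rd\eta_s=\int_0^tc_s\rd B_s,\qquad t\le\tau.
\]
Then the local time $L$ of $\eta$ at zero satisfies $\int_0^\tau\one_{\{c_t\ne0\}}\rd L_t=0$.
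\end{proposition}

\begin{proof}
Let $K$ be the quadratic variation of the local martingale part of $c$ plus the total variation of its finite variation part. For a rational $s\ge0$ and an integer $N\ge2$, put $S:=s\wedge\tau$ and
\[
 S':=\inf\bigl\{t\ge S:|c_t|\notin(1/N,N)\text{ or }K_t-K_S\ge N\bigr\}\wedge\tau.
\]
These countably many intervals $[S,S']$ cover $\{t<\tau:c_t\ne0\}$. It suffices to prove $\E[L_{S'}-L_S]=0$. Constants below depend only on $N$.

On $[S,S']$ we have $\eta^2\rd\langle\eta\rangle=c^2\rd t$, so the zero set of $\eta$ there has Lebesgue measure zero. By Doob's inequality, stopping times $S\le\alpha\le\alpha'\le S'$ satisfy
\begin{equation}\label{eq:osc}
 \E\Bigl[\sup_{[\alpha,\alpha']}|c-c_\alpha|^2\Bigr]\le C\,\E[K_{\alpha'}-K_\alpha].
\end{equation}

Fix $0<\delta\le1/4$. Let $R\in[S,S']$ be a stopping time with $\eta_R=0$ on $\{R<S'\}$, and put
\[
 R':=\inf\{t\ge R:|\eta_t|=\delta\}\wedge S',\qquad\zeta:=\eta_{R'}\one_{\{R<S'\}}.
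\]
The main estimate is
\begin{equation}\label{eq:block}
 \E|\zeta|\le C\sqrt\delta\,\E\bigl[|\zeta|+K_{R'}-K_R\bigr]+2\delta\,\P(R<R'=S').
\end{equation}

\emph{Step 1: Decomposition into excursions.} For $0<\varepsilon<\delta$ let $\alpha_1:=R$ and
\[
 \beta_j:=\inf\{t\ge\alpha_j:|\eta_t|=\varepsilon\}\wedge R',\qquad
 \alpha_{j+1}:=\inf\{t\ge\beta_j:\eta_t=0\}\wedge R'.
\]
Put $E_j:=\{\beta_j<R'\}$, $s_j:=\one_{E_j}\sgn\eta_{\beta_j}$, and $r^j:=\one_{E_j}|\eta_{\alpha_{j+1}}|$. At most one $r^j$ is nonzero, and
\begin{equation}\label{eq:decomp}
 \sum_jr^j\le|\zeta|,\qquad\Bigl|\zeta-\sum_js_jr^j\Bigr|\le\varepsilon.
\end{equation}
On $E_j$ and between $\beta_j$ and $\alpha_{j+1}$, the process $r:=|\eta|$ solves $\rd r=(c/r)\rd B$. We compare it with the equation whose coefficient is frozen at $\alpha_j$, before the sign is chosen. On $\{\alpha_j<R'\}$ let
\[
 \rd z^j_t=\frac{c_{\alpha_j}}{z^j_t}\rd B_t\quad(t\ge\beta_j),\qquad z^j_{\beta_j}=\varepsilon,
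\]
stopped on reaching $\{0,\delta\}$, and set $z^j:=0$ otherwise. This is a bounded martingale. Until it is stopped, its quadratic variation grows at a rate of at least $(N\delta)^{-2}$, so $z^j_\infty\in\{0,\delta\}$.

\emph{Step 2: Comparison.} Work on $E_j$ in the interval $[\beta_j,\alpha_{j+1}]$ and write $z=z^j$. Fix a convex $\varphi\in C^2(\R)$ with $\varphi(v)=0$ for $v\le0$ and $\varphi(v)=v-\frac12$ for $v\ge1$. Set
\[
 v:=\frac{r-z}{r^{3/2}},\qquad\Phi:=r^{3/2}\varphi(v),
\]
with $\Phi:=0$ when $r=0$. Then $\Phi_{\beta_j}=0$ and $(r-z)^+-\frac12r^{3/2}\le\Phi\le(r-z)^+$. While $r>0$, It\^o's formula gives
\[
 \rd\Phi=\varphi'(v)\,\rd(r-z)+\bigl(\varphi(v)-v\varphi'(v)\bigr)\rd(r^{3/2})
 +\frac{\varphi''(v)}{2r^{3/2}}\Bigl(\frac cr-\frac{c_{\alpha_j}}z-\frac{3vc}{2\sqrt r}\Bigr)^2\rd t,
\]
where the last term is read as zero if $\varphi''(v)=0$. Indeed, $\varphi''(v)\ne0$ forces $0<r-z<r^{3/2}\le r/2$, so that $z$ has not yet been stopped.

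The first term is a martingale increment. The second has nonpositive drift, because $\varphi-v\varphi'\le0$ and $r^{3/2}$ is a submartingale. In the third, the bracket is at most $C(|c-c_{\alpha_j}|+\sqrt r)/r$ in absolute value. Since $\rd\langle r\rangle=c^2r^{-2}\rd t$, that term is at most
\[
 C\bigl(|c-c_{\alpha_j}|^2r^{-3/2}+r^{-1/2}\bigr)\rd\langle r\rangle.
\]

We estimate these two parts separately, always stopping when $r$ reaches a small positive level and then letting that level tend to zero. It\^o's formula for $r^{3/2}$ yields
\[
 \E\Bigl[\one_{E_j}\int_{\beta_j}^{\alpha_{j+1}}r^{-1/2}\rd\langle r\rangle\Bigr]\le\tfrac83\sqrt\delta\,\E[r^j].
\]
Next let $I_t:=\one_{E_j}\int_{\beta_j}^tr^{-3/2}\rd\langle r\rangle$. It\^o's formula for $\sqrt r$ shows that $\E[I_{\alpha_{j+1}}-I_\nu\mid\cF_\nu]\le8\sqrt\delta$ for every stopping time $\nu\in[\beta_j,\alpha_{j+1}]$. With $M_t:=\sup_{[\alpha_j,t]}|c-c_{\alpha_j}|^2$, integration by parts and optional projection give
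\[
 \E\int_{\beta_j}^{\alpha_{j+1}}M_t\,\rd I_t
 =\E\Bigl[M_{\beta_j}I_{\alpha_{j+1}}+\int_{\beta_j}^{\alpha_{j+1}}(I_{\alpha_{j+1}}-I_t)\rd M_t\Bigr]
 \le8\sqrt\delta\,\E[M_{\alpha_{j+1}}].
\]
Together with \eqref{eq:osc}, we obtain
\[
 \E\bigl[\one_{E_j}(r^j-z^j_{\alpha_{j+1}})^+\bigr]\le C\sqrt\delta\,\E\bigl[r^j+K_{\alpha_{j+1}}-K_{\alpha_j}\bigr].
\]

If $\alpha_{j+1}<S'$, then $r^j\in\{0,\delta\}$, so $z\mapsto(r^j-z)^+$ is affine on $[0,\delta]$. On this event we may replace $z^j_{\alpha_{j+1}}$ by $z^j_\infty$ without changing the expectation. The remaining events $E_j\cap\{\alpha_{j+1}=S'\}$ are disjoint subsets of $\{R<R'=S'\}$, and on them $(r^j-z^j_\infty)^+\le\delta$. Finally, $\one_{E_j}(r^j-z^j_\infty)$ has mean zero, so its $L^1$ norm is twice the mean of its positive part. Summing over $j$ gives
\begin{equation}\label{eq:compare}
 \sum_j\E\bigl[\one_{E_j}|r^j-z^j_\infty|\bigr]\le C\sqrt\delta\,\E\bigl[|\zeta|+K_{R'}-K_R\bigr]+2\delta\,\P(R<R'=S').
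\end{equation}

\emph{Step 3: The signs average out.} Let $\Psi:C([0,T])\to[-1,1]$ be Lipschitz. Let $B^j$ be the path obtained from $B$ by cutting out the time interval $[\alpha_j,\beta_j]$ and joining the remaining increments. The variable $z^j_\infty\Psi(B^j)$ depends only on $\cF_{\alpha_j}$-measurable data and on the increments of $B$ after $\beta_j$. By the strong Markov property,
\[
 \E\bigl[z^j_\infty\Psi(B^j)\bigm|\cF_{\beta_j}\bigr]=\varepsilon\chi_j,
\]
where $\chi_j$ is $\cF_{\alpha_j}$-measurable, bounded by one, and zero off $\{\alpha_j<R'\}$. Optional stopping gives $\E[\eta_{\beta_j}\chi_j]=0$. Therefore
\[
 \bigl|\E[s_jz^j_\infty\Psi(B^j)]\bigr|=\bigl|\E[\one_{E_j}\eta_{\beta_j}\chi_j]\bigr|\le\varepsilon\,\P(\alpha_j<\beta_j=R').
\]
The events on the right are disjoint. With \eqref{eq:decomp} we conclude that
\[
 \bigl|\E[\zeta\Psi(B)]\bigr|\le2\varepsilon+\delta\,\E\Bigl[\sup_j|\Psi(B)-\Psi(B^j)|\Bigr]+\sum_j\E\bigl[\one_{E_j}|r^j-z^j_\infty|\bigr].
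\]
Each $\beta_j-\alpha_j$ is at most the time that $|\eta|$ spends in $[0,\varepsilon]$ during $[S,S']$. This tends to zero with $\varepsilon$, so the middle term vanishes in the limit. Hence $|\E[\zeta\Psi(B)]|$ is bounded by the right side of \eqref{eq:compare}. Since $\zeta$ is a measurable function of $B$ on $[0,T]$, the supremum over $\Psi$ equals $\E|\zeta|$. This proves \eqref{eq:block}.

\emph{Step 4: Summation.} Let $R_1$ be the first zero of $\eta$ from time $S$ on, and $R_{i+1}$ the first zero from time $R_i'$ on, all truncated at $S'$. Let $\zeta_i$ correspond to $R_i$. Tanaka's formula gives $\E[L_{S'}-L_S]=\sum_i\E|\zeta_i|<\infty$. The events $\{R_i<R_i'=S'\}$ are disjoint, so \eqref{eq:block} yields
\[
 \E[L_{S'}-L_S]\le C\sqrt\delta\,\bigl(\E[L_{S'}-L_S]+N\bigr)+2\delta.
\]
Letting $\delta\downarrow0$ completes the proof.
\end{proof}

\section{Classification of priors}\label{sec:class}

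This section concerns the integrator of Section~\ref{sec:integrator}.

\subsection{Nonexistence of optimal controls}\label{sec:nonexist}

Let $g(y,\ell)=A(\ell)y$ with $A$ continuous. If $\lambda$ were known, the optimal control would be the constant $a(\lambda):=-\lambda A(\lambda)$. The initial state only adds a constant to the cost, so we take $y=0$. Then
\begin{equation}\label{eq:lincost}
 \cJ(u)=\E\int_0^T\bigl(\tfrac12u_t^2-m_tu_t\bigr)\rd t,\qquad m_t:=\E[a(\lambda)\mid\cY_t].
\end{equation}
Up to a constant, this is the problem with nonnegative running cost $\frac12(u-a(\lambda))^2$. We obtain a necessary condition by reparametrizing time, as in the du Bois-Reymond condition of the calculus of variations.

\begin{lemma}\label{lem:clock}
If $u\in\cA$ is optimal for \eqref{eq:lincost}, then $mu=H$ almost everywhere, for a nonnegative continuous $\cY$-martingale $H$ on $[0,T)$.
\end{lemma}

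\begin{proof}
Fix $s<T$, $E\in\cY_s$, and a deterministic step function $j$ vanishing on $[0,s]$ with $\int_0^Tj\,\rd t=0$. For small $|\varepsilon|$ let $\kappa(t):=\int_0^t(1+\varepsilon\one_Ej)\rd r$, so that $\kappa(T)=T$. Define
\[
 W'_{\kappa(t)}:=\int_0^t\sqrt{\dot\kappa}\,\rd W,\qquad
 Y'_{\kappa(t)}:=\int_0^t\sqrt{\dot\kappa}\,\rd Y,\qquad
 u'_{\kappa(t)}:=\frac{u_t}{\sqrt{\dot\kappa(t)}}.
\]
Given $\cF^{\lambda,W}_s$, this is a deterministic piecewise Brownian scaling. Hence $W'$ is a Brownian motion independent of $\lambda$, and $\rd Y'=\lambda u'\rd t+\rd W'$.

Nothing changes before $s$, so $E$ can be read off from $Y'$, and also from $(\lambda,W')$, at time $s$. The scaling can then be undone without anticipation. Thus $u'$ is admissible relative to $(\lambda,W')$, and the same functional of $(\lambda,W)$ is an element of $\cA$. Its cost is
\[
 \E\int_0^T\bigl(\tfrac12u_t^2-m_tu_t\sqrt{\dot\kappa(t)}\bigr)\rd t.
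\]
Differentiating at $\varepsilon=0$ gives $\int_s^Tj(t)\E[\one_Em_tu_t]\rd t=0$. So $t\mapsto\E[\one_Em_tu_t]$ is almost everywhere constant on $(s,T)$. It follows that
\[
 H_s:=\frac1{T-s}\,\E\Bigl[\int_s^Tm_tu_t\rd t\Bigm|\cY_s\Bigr]
\]
is a martingale, which we take continuous. It also follows that $\int_0^\cdot(mu-H)\rd t$ is a martingale. Being continuous and of finite variation, it vanishes.

Finally, switching the control off on $E$ after time $s$ is admissible and cannot lower the cost. Hence $\E[\one_E\int_s^Tm_tu_t\rd t]\ge0$, and so $H\ge0$.
\end{proof}

\begin{theorem}\label{th:nonexist}
Suppose that $a(\lambda)$ takes both signs with positive probability, and that $(\lambda-\ell_0)a(\lambda)\ge0$ a.s.\ for some $\ell_0\in\R$. Then, for all sufficiently large $T$, the integrator with terminal cost $A(\lambda)y$ has no optimal control.
\end{theorem}

\begin{proof}
Suppose $u$ is optimal. We first show that $m$ never changes sign. Put $\eta:=F[a](\Upsilon,\Gamma)=F(\Upsilon,\Gamma)m$. Since $F[a]$ solves the backward heat equation, $\rd\eta=\partial_\upsilon F[a](\Upsilon,\Gamma)\,u\,\rd Y$. By Lemma~\ref{lem:clock},
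\[
 \eta\,\rd\eta=c\,\rd Y,\qquad c:=\partial_\upsilon F[a](\Upsilon,\Gamma)\cdot F(\Upsilon,\Gamma)H.
\]
Stop at $\tau_N\wedge T'$, where $T'<T$. Under $\Q^N$ and in the natural filtration of $B^N$, the process $\eta$ is then a bounded martingale and $c$ is a product of two continuous martingales. By Proposition~\ref{prop:tanaka}, the local time $L$ of $\eta$ at zero is carried by $\{\eta=0,\ c=0\}$.

Where $F[a]=0$, the hypotheses give $\partial_\upsilon F[a]=F[(\,\cdot-\ell_0)a]>0$. So $L$ vanishes until $H$ reaches zero. From then on the nonnegative martingale $H$ stays at zero, and therefore $\eta^2\rd\langle\eta\rangle=0$. As $\rd\langle\eta\rangle$ does not charge $\{\eta=0\}$, the process $\eta$ is constant from that time on. Thus $L\equiv0$, and the stopped processes $\eta^+$ and $\eta^-$ are martingales. One of them starts at zero and hence vanishes. Letting $N\to\infty$ and $T'\uparrow T$, we find that either $m\ge0$ throughout or $m\le0$ throughout.

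In the first case $\E[m_t^2]=\E[m_ta(\lambda)]\le\E[m_ta(\lambda)^+]$, so $\E[m_t^2]\le\E[(a(\lambda)^+)^2]$ by the Cauchy--Schwarz inequality. The second case is symmetric. Since $\frac12u^2-mu\ge-\frac12m^2$,
\[
 \cJ(u)\ge-\tfrac12bT,\qquad b:=\max\bigl\{\E[(a(\lambda)^+)^2],\,\E[(a(\lambda)^-)^2]\bigr\}<\E[a(\lambda)^2].
\]
Now apply the control $1$ on $[0,s]$, and afterwards the resulting posterior mean $\bar m_s$ of $a(\lambda)$. This costs
\[
 s\bigl(\tfrac12-\E[a(\lambda)]\bigr)-\tfrac12(T-s)\E[\bar m_s^2].
\]
Under the constant control $Y_s/s\to\lambda$, so martingale convergence gives $\E[\bar m_s^2]\to\E[a(\lambda)^2]$. Fix $s$ with $\E[\bar m_s^2]>b$. For large $T$ this control costs less than $-bT/2$, a contradiction.
\end{proof}

\subsection{Failure of classical verification}

For a gain of known sign, a cost that does not depend on $\lambda$ can create the same conflict. A weak actuator should descend a gentle slope nearby, while a strong one should cross a hill to reach a steeper slope.

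\begin{theorem}\label{th:verif}
Suppose that $\lambda\ge0$ and that $\supp\mu$ contains two points $0<\ell_1<\ell_2$. Let $g$ be smooth and concave with $g(y)=\min\{2y,-y\}$ for $|y|\ge1$. Then classical verification fails for $(T,g)$ for all sufficiently large $T$.
\end{theorem}

\begin{proof}
Suppose that verification applies, with solution $V$. Constants in this proof do not depend on $T$. Note that
\begin{equation}\label{eq:tent}
 \min\{2y,-y\}-C\le g(y)\le\min\{2y,-y\}.
\end{equation}
Fix $\ell_1<\ell'<\ell''<\ell_2$. The optimal cost $V(0,\cdot,0,0)$ is $2$-Lipschitz, because $g$ is. The mean value theorem for $V_y$ therefore gives an initial position $y=\kappa T$ with
\[
 \ell'^2\le2\kappa\le\ell''^2,\qquad|V_{yy}(0,y,0,0)|\le C/T.
\]
Let $u$ be the continuous control of Definition~\ref{def:verif} for this position. Let $\nu$ be its first zero, and write $\hat\lambda_t:=\E[\lambda\mid\cY_t]$.

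\emph{Step 1: The curvature stays small.} The coefficients of $\cL^u$ do not depend on $y$. Hence $V(t,Y_t\pm\varepsilon,\Upsilon_t,\Gamma_t)+\frac12\int_0^tu_s^2\rd s$ are submartingales, and
\[
 2V(t,Z_t)-V(t,Y_t+\varepsilon,\Upsilon_t,\Gamma_t)-V(t,Y_t-\varepsilon,\Upsilon_t,\Gamma_t)
\]
is a supermartingale. It is nonnegative because $g$ is concave. Dividing by $\varepsilon^2$ and using Fatou's lemma, we see that $N_t:=-V_{yy}(t,Z_t)$ is a nonnegative continuous supermartingale on $[0,T)$, with $N_0\le C/T$.

\emph{Step 2: Waiting is costly.} Fix $t\in(0,T)$ and $\rho>1$ close to one. For $s\in[t,T]$ consider
\[
 V\bigl(T-\rho^2(T-s),\ Y_t+\rho(Y_s-Y_t),\ \Upsilon_s,\Gamma_s\bigr)+\frac12\int_t^su_r^2\rd r.
\]
Its drift is $\rho^2\bigl(V_t+\cL^{u/\rho}V+\frac12(u/\rho)^2\bigr)\ge0$, so it is a submartingale. Concavity gives
\[
 g\bigl(Y_t+\rho(Y_T-Y_t)\bigr)\le g(Y_T)+(\rho-1)\bigl(g(Y_T)-g(Y_t)\bigr).
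\]
Moreover $V(t,Z_t)=\E[\frac12\int_t^Tu_r^2\rd r+g(Y_T)\mid\cY_t]\ge\E[g(Y_T)\mid\cY_t]$. Therefore
\[
 V\bigl(T-\rho^2(T-t),Z_t\bigr)\le V(t,Z_t)+(\rho-1)\bigl(V(t,Z_t)-g(Y_t)\bigr).
\]
Letting $\rho\downarrow1$ yields $2(T-t)V_t(t,Z_t)\ge g(Y_t)-V(t,Z_t)$.

For $A\in\{2,-1\}$, using the constant control $-A\hat\lambda_t$ after time $t$ shows that
\[
 V(t,Z_t)\le AY_t-\tfrac12A^2\hat\lambda_t^2(T-t).
\]
With \eqref{eq:tent} and continuity of paths, we get almost surely
\[
 V_t(t,Z_t)\ge\tfrac14\hat\lambda_t^2-C/T\qquad\text{for all }t\le T/2.
\]

\emph{Step 3: The control rarely vanishes.} On $\{\nu\le T/2\}$ the infimum in \eqref{eq:HJB} at time $\nu$ is attained at zero. Hence
\[
 N_\nu=2V_t(\nu,Z_\nu)\ge\tfrac12\hat\lambda_\nu^2-C/T.
\]
Optional stopping gives $\E[\hat\lambda_\nu^2\one_{\{\nu\le T/2\}}]\le C/T$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:rare}
 \E\bigl[\lambda\one_{\{\nu\le T/2\}}\bigr]=\E\bigl[\hat\lambda_\nu\one_{\{\nu\le T/2\}}\bigr]\le C/\sqrt T.
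\end{equation}
On $\{\nu>T/2\}$ the control keeps the sign of the deterministic number $u_0$ up to time $T/2$.

\emph{Step 4: This is not optimal.} Put $c_A(\ell):=A\kappa-\frac12A^2\ell^2$ and $c:=\min\{c_2,c_{-1}\}$. Note that $c_2(\ell)-c_{-1}(\ell)=\frac32(2\kappa-\ell^2)$. Completing the square and using \eqref{eq:tent},
\[
 \frac12\int_0^Tu_t^2\rd t+g(Y_T)\ge\min_{A\in\{2,-1\}}\Bigl\{Tc_A(\lambda)+\frac12\int_0^T(u_t+A\lambda)^2\rd t\Bigr\}-2|W_T|-C.
\]
The minimum is always at least $Tc(\lambda)$. Choose compact neighborhoods $I_1\subset(0,\ell')$ of $\ell_1$ and $I_2\subset(\ell'',\infty)$ of $\ell_2$.
\begin{itemize}
\item If $u_0\ge0$, then on $\{\nu>T/2,\ \lambda\in I_2\}$ the minimum exceeds $Tc(\lambda)$ by at least $T\min\{\lambda^2,\frac32(\lambda^2-\ell''^2)\}$.
\item If $u_0<0$, then on $\{\nu>T/2,\ \lambda\in I_1\}$ it exceeds $Tc(\lambda)$ by at least $T\min\{\frac14\lambda^2,\frac32(\ell'^2-\lambda^2)\}$.
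\end{itemize}
By \eqref{eq:rare}, the event involving $I_i$ has probability at least $\mu(I_i)-C/\sqrt T$. Hence, for a constant $b>0$,
\[
 \cJ(u)\ge T\,\E[c(\lambda)]+bT-C\sqrt T.
\]
For comparison, apply the control $1$ until time $\sqrt T$ and form $\bar\lambda:=(Y_{\sqrt T}-y)/\sqrt T$. Then $\E[(\bar\lambda-\lambda)^2]=T^{-1/2}$. Choose $\bar A\in\{2,-1\}$ minimizing $c_A(\bar\lambda)$, and apply $-\bar A\bar\lambda$ afterwards. Since $g(Y_T)\le\bar AY_T$, this costs at most $T\,\E[c(\lambda)]+CT^{3/4}$. For large $T$ this contradicts the optimality of $u$.
\end{proof}

\subsection{The classification}

Call a continuous terminal cost $g$ \emph{regular} if it is smooth in $y$ and each $y$-derivative of order at least one is bounded on $\R\times\supp\mu$. Combining the previous results gives the following.

\begin{theorem}\label{th:class}
Consider the integrator $\rd Y_t=\lambda u_t\rd t+\rd W_t$ with running cost $\frac12u^2$ and a compactly supported prior $\mu$. The following are equivalent.
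\begin{itemize}
\item[(i)] The prior is concentrated on $\{0,\ell\}$ for some $\ell\in\R$.
\item[(ii)] An optimal control exists in $\cA$ for every horizon, initial position and regular terminal cost $g(y,\lambda)$.
\item[(iii)] Classical verification applies for every horizon and every regular terminal cost $g(y)$ that does not depend on $\lambda$.
\end{itemize}
\end{theorem}

\begin{proof}
Assume (i) and rescale so that $\mu=q\delta_0+p\delta_1$. If $p,q>0$, Theorem~\ref{th:exact} gives (ii). The substitution $x=(p/q)e^{\upsilon-\gamma/2}$ turns \eqref{eq:HJBodds} into \eqref{eq:HJB}, and $u^*$ is continuous. Since $g$ is Lipschitz, the optimal cost differs from $g(y)$ by a bounded amount. This gives the growth condition, and hence (iii). If $p=0$, take $u=0$ and $V=\E[g(y+W_{T-t})]$. If $q=0$, the logarithmic transformation \cite{Fle} gives $V=-\log\E[e^{-g(y+W_{T-t})}]$, with the smooth bounded optimal feedback $-V_y$.

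Now assume that (i) fails. If $\lambda$ takes both signs with positive probability, apply Theorem~\ref{th:nonexist} with $g(y)=-y$, $a(\ell)=\ell$ and $\ell_0=0$. Then both (ii) and (iii) fail. Otherwise we may assume $\lambda\ge0$, by changing the signs of $\lambda$ and $u$. The support then contains points $0<\ell_1<\ell_2$, and (iii) fails by Theorem~\ref{th:verif}. For $\ell_0\in(\ell_1,\ell_2)$ and $g(y,\ell)=(\ell_0-\ell)y$, we have $a(\ell)=\ell(\ell-\ell_0)$. So (ii) fails by Theorem~\ref{th:nonexist}.
\end{proof}

\section{Application to a robot with an unreliable motor}\label{sec:robot}

We return to the setting of Section~\ref{sec:exact}. A controller who knows that $\lambda=1$ achieves the cost $V^1:=-\log\E[e^{-\xi}]$; see \cite{Fle,BD}. Define the regret and its minimum by
\[
 \cR(u):=\cJ(u)-qV^0(0,y)-pV^1,\qquad\cR^*:=\cR(u^*).
\]
The random variable $\Lambda:=\xi-V^1$ is the loss from leaving a working actuator idle. The optimal regret is only logarithmic in this loss.

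\begin{proposition}\label{prop:regret}
Fix $p,q>0$. Along any sequence of problems satisfying Assumptions~\ref{as:coeff} and~\ref{as:cost} for which $\Lambda\to\infty$ in probability,
\[
 \cR^*=q\Bigl(\E[\log(1+\Lambda^+)]+\log\frac pq+1\Bigr)+o(1).
\]
\end{proposition}

\begin{proof}
Shifting $\theta$ by $V^1$ in \eqref{eq:value} gives
\[
 \cR^*/q=\max_\theta\bigl\{x\theta-\E[\phi^*(\theta-\Lambda)]\bigr\}-\phi(x).
\]
Write $\phi^*(r)=e^{r-1}-1-\log(1+r^-)+\epsilon(r)$. The identity $\log\psi(r)=r-1+1/\psi(r)$ shows that $0<\psi(r)-e^{r-1}<1$, and that $(1-r)\psi(r)\to1$ as $r\to-\infty$. Hence $|\epsilon(r)|\le C(1+r^+)$, and $\epsilon(r)\to0$ as $r\to-\infty$.

Since $\E[e^{-\Lambda}]=1$, the variables $\Lambda^-$ are uniformly integrable. For each fixed $\theta$ it follows that
\[
 x\theta-\E[\phi^*(\theta-\Lambda)]-\E[\log(1+\Lambda^+)]\longrightarrow x\theta-e^{\theta-1}+1.
\]
These functions are concave, and the limit tends to $-\infty$ at both ends. So their maxima converge to its maximum $x\log x+1$. Subtracting $\phi(x)=x\log x-\log x$ proves the claim.
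\end{proof}

After normalization, the robot of \cite[Section 6]{CKM} is
\[
 \rd Y_t=\lambda u_t\rd t+\rd W_t,\qquad k=c_1y^2,\qquad g=c_2y^2,\qquad c_1,c_2>0.
\]
For a known gain $\ell$, the value is $P^\ell(t)y^2+\int_t^TP^\ell\rd s$ and the optimal feedback is $-2\ell P^\ell(t)y$, where
\[
 \dot P^\ell-2\ell^2(P^\ell)^2+c_1=0,\qquad P^\ell(T)=c_2.
\]
The certainty equivalence control is $u_t^{CE}:=-2\pi_tP^{\pi_t}(t)Y_t$. It is admissible, since this feedback is smooth in $(Y,\log X)$ and bounded by a multiple of $|Y|$.

\begin{theorem}\label{th:robot}
Fix $T,c_1,c_2>0$ and $\mu=q\delta_0+p\delta_1$ with $p,q>0$. Put $\Delta:=P^0(0)-P^1(0)>0$. As the initial position $y\to\infty$,
\[
 \cR^*=q\Bigl(2\log y+\log\frac{p\Delta}q+1\Bigr)+o(1),\qquad\text{whereas}\qquad
 \liminf_{y\to\infty}\frac{\cR(u^{CE})}y>0.
\]
\end{theorem}

\begin{proof}
We have $\E|\Lambda-\Delta y^2|\le Cy$. In particular $\P(\Lambda<\Delta y^2/2)\le C/y$, so this event contributes $o(1)$ to $\E[\log((1+\Lambda^+)/y^2)]$. On its complement the logarithm is Lipschitz. The expectation therefore tends to $\log\Delta$, and Proposition~\ref{prop:regret} gives the first claim.

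Let $u=u^{CE}$. Completing the square under $\lambda=1$ and dropping the control cost under $\lambda=0$ gives
\begin{equation}\label{eq:CE}
 \cR(u)\ge\frac q2\,\E^0\Bigl[X_T\int_0^T\bigl(u_t+2P^1(t)Y_t\bigr)^2\rd t\Bigr].
\end{equation}
Under $\P^0$ we have $Y=y+W$ and $\rd X=Xu\,\rd W$. The exit time $\nu$ of $Y$ from $(y/2,2y)$ satisfies $\P^0(\nu\le T)\to0$. Before $\nu$ we have $by\pi_t\le|u_t|\le y\pi_t/b$ for a constant $b>0$.

Let $\tau$ be the first time at which $X=K/y$, where $K$ is chosen below and $y>K/x$. Before $\nu$, the process $X^{-2}-\log X$ has drift
\[
 \bigl(3X^{-2}+\tfrac12\bigr)u^2\ge b^2y^2/4.
\]
Before $\tau$ it is at most $(y/K)^2+\log(y/K)$. Hence $\E^0[\tau\wedge\nu\wedge T]\le4/(bK)^2+o(1)$. We can therefore fix $K$ such that $\P^0(\tau\le T/2)\ge1/2$ for all large $y$.

After $\tau$ we can write $\log(X_t/X_\tau)=\beta_s-s/2$ at $s=\int_\tau^tu_r^2\rd r$. Here $\beta$ is a Brownian motion independent of the past at $\tau$, on an extension of the probability space if necessary. As long as $t<\nu$ and $X_t\le eK/y$, we have $u_t^2\le M:=(eK/b)^2$. Consider the event
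\[
 \{\tau\le T/2\}\cap\{\nu>T\}\cap\Bigl\{\sup_{s\le MT}|\beta_s-s/2|<1\Bigr\}.
\]
Its probability stays bounded away from zero as $y\to\infty$. On it, $X$ remains in $[K/(ey),eK/y]$ throughout $[\tau,T]$. So $X_T\ge K/(ey)$, while $|u|\le\sqrt M$ and $Y\ge y/2$ on $[T/2,T]$. The right side of \eqref{eq:CE} is thus at least a positive multiple of $y^{-1}\cdot y^2$.
\end{proof}

The proof shows where certainty equivalence loses. With probability at least of order $1/y$, early noise convinces it that a working motor is broken, and it then tests too gently to discover the mistake.

\begin{thebibliography}{99}

\bibitem{AH} K.~J. \AA str\"om and A.~Helmersson. Dual control of an integrator with unknown gain. \emph{Comput. Math. Appl.} 12A (1986), 653--662.

\bibitem{Bar} M.~T. Barlow. Skew Brownian motion and a one-dimensional stochastic differential equation. \emph{Stochastics} 25 (1988), 1--2.

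\bibitem{BT} Y.~Bar-Shalom and E.~Tse. Dual effect, certainty equivalence, and separation in stochastic control. \emph{IEEE Trans. Automat. Control} 19 (1974), 494--500.

\bibitem{BKR} V.~E. Bene\v{s}, I.~Karatzas and R.~W. Rishel. The separation principle for a Bayesian adaptive control problem with no strict-sense optimal law. In \emph{Applied Stochastic Analysis}, Gordon and Breach, 1991, 121--156.

\bibitem{BD} M.~Bou\'e and P.~Dupuis. A variational representation for certain functionals of Brownian motion. \emph{Ann. Probab.} 26 (1998), 1641--1659.

\bibitem{CEFR} J.~Carruth, M.~F. Eggl, C.~Fefferman and C.~W. Rowley. Optimal agnostic control of unknown linear dynamics in a bounded parameter range. \emph{Rev. Mat. Iberoam.} 41 (2025), 651--744.

\bibitem{CKM} S.~N. Cohen, C.~Knochenhauer and A.~Merkel. Optimal adaptive control with separable drift uncertainty. arXiv:2309.07091, 2023.

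\bibitem{CR} A.~M.~G. Cox and B.~A. Robinson. SDEs with no strong solution arising from a problem of stochastic control. arXiv:2205.02519, 2022.

\bibitem{CH} J.~C. Cox and C.-F. Huang. Optimal consumption and portfolio policies when asset prices follow a diffusion process. \emph{J. Econom. Theory} 49 (1989), 33--83.

\bibitem{FGRW} C.~Fefferman, B.~Guill\'en Pegueroles, C.~W. Rowley and M.~Weber. Optimal control with learning on the fly: a toy problem. \emph{Rev. Mat. Iberoam.} 38 (2022), 175--187.

\bibitem{Fel} A.~A. Feldbaum. Dual control theory I. \emph{Automation and Remote Control} 21 (1960), 874--880.

\bibitem{Fle} W.~H. Fleming. Exit probabilities and optimal stochastic control. \emph{Appl. Math. Optim.} 4 (1978), 329--346.

\bibitem{Foe} H.~F\"ollmer. An entropy approach to the time reversal of diffusion processes. In \emph{Stochastic Differential Systems}, Lecture Notes in Control and Inform. Sci. 69, Springer, 1985, 156--163.

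\bibitem{Jia} C.~Jia. Sharp critical minimax laws and no-learning thresholds in continuous-time adaptive control. arXiv:2609.33154, 2026.

\bibitem{Kap} H.~J. Kappen. Linear theory for control of nonlinear stochastic systems. \emph{Phys. Rev. Lett.} 95 (2005), 200201.

\bibitem{KLS} I.~Karatzas, J.~P. Lehoczky and S.~E. Shreve. Optimal portfolio and consumption decisions for a ``small investor'' on a finite horizon. \emph{SIAM J. Control Optim.} 25 (1987), 1557--1586.

\bibitem{KO92} I.~Karatzas and D.~L. Ocone. The resolvent of a degenerate diffusion on the plane, with application to partially observed stochastic control. \emph{Ann. Appl. Probab.} 2 (1992), 629--668.

\bibitem{KO93} I.~Karatzas and D.~L. Ocone. The finite-horizon version for a partially-observed stochastic control problem of Bene\v{s} and Rishel. \emph{Stochastic Anal. Appl.} 11 (1993), 569--605.

\bibitem{KR} G.~Keller and S.~Rady. Optimal experimentation in a changing environment. \emph{Rev. Econom. Stud.} 66 (1999), 475--507.

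\bibitem{Kun} H.~Kunita. \emph{Stochastic Flows and Stochastic Differential Equations}. Cambridge University Press, 1990.

\bibitem{LS} R.~S. Liptser and A.~N. Shiryaev. \emph{Statistics of Random Processes I}. Second edition, Springer, 2001.

\bibitem{MS} S.~Morris and P.~Strack. The Wald problem and the relation of sequential sampling and ex-ante information costs. Working paper, 2019.

\bibitem{PST} L.~Pomatto, P.~Strack and O.~Tamuz. The cost of information: the case of constant marginal costs. \emph{Amer. Econ. Rev.} 113 (2023), 1360--1393.

\bibitem{Pro} V.~Prokaj. The solution of the perturbed Tanaka-equation is pathwise unique. \emph{Ann. Probab.} 41 (2013), 2376--2400.

\bibitem{Ran25} A.~Rantzer. On minimax optimal dual control for fully actuated systems. arXiv:2511.22753, 2025.

\bibitem{Ran26} A.~Rantzer. Minimax optimal dual control: the single input case. arXiv:2604.18550, 2026.

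\bibitem{Ste} J.~Sternby. A simple dual control problem with an analytical solution. \emph{IEEE Trans. Automat. Control} 21 (1976), 840--844.

\bibitem{YW} T.~Yamada and S.~Watanabe. On the uniqueness of solutions of stochastic differential equations. \emph{J. Math. Kyoto Univ.} 11 (1971), 155--167.

\end{thebibliography}

\end{document}
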